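# ONE CHERNOFF BOUND SUFFICES FOR BALANCED INTERACTION RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balanced residual search finds an interaction among three sign features without scanning every triple. Its recovery guarantee was proved using Orlicz norms, Bernstein's inequality and four separate deviation estimates. We give a self-contained proof from one elementary Chernoff calculation. All three stages of the search compare the same kind of sample covariance, and at the accuracy they need, a block sum can be absorbed into the Chernoff parameter. The proof gives the original sample size with an explicit constant. It also needs fewer assumptions: exponential residual tails, four-wise independent signs and one retained pair per block.

## 1 INTRODUCTION

*Useful Features Can Crowd Out Interactions in Tabular Foundation Models* (Anonymous, 2027) shows that a pretrained predictor may ignore an interaction when other columns are informative. The proposed repair searches the residuals for the missing triple of columns. Its main guarantee is Proposition 3, *Balanced recovery*, the one result that the paper calls a theorem.

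That theorem assumes $p$ independent uniform signs, divided into $L$ blocks of size at most $q=\lceil p/L\rceil$. The residual $R$ is centered and satisfies $\mathbb E e^{R^2/\tau^2}\le2$. Exactly one triple has a nonzero third-order moment $a$. With at least three retained pairs per block, the search then ranks this triple first with probability at least $1-\delta$, provided

$$n\ge C\tau^2qa^{-2}\log(2Lp^3/\delta)$$

for a universal constant $C$.

The analytic obstacle is the product of $R$ with a sum $U$ of up to $q$ signs, on which $R$ may depend. The original proof controls the whole tail of this product. Recovery needs less. When $\tau=1$, the Chernoff parameter $\lambda$ has order $|a|/q$, so the trivial bound $|U|\le q$ already makes $\lambda U$ small. We therefore treat $\lambda U$ as a random Chernoff parameter for $R$. No tail estimate for $U$ is required.

This note makes two contributions:

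- **A simpler proof.** One score covers proposal, decoding and ranking (Section 3). One inequality, proved from the exponential series, controls every score together with its empirical centering (Section 4).
- **Weaker assumptions from the same argument.** The proof allows sub-exponential residuals, four-wise independent coordinates and a single retained pair per block, with $C=432$. It also gives the original corollary on multiple supports (Appendix A).

## 2 Related work

**Balanced recovery.** The algorithm and theorem are due to Anonymous (2027), whose Appendix M.4.2 is the only earlier proof we know. We keep its plan of bounding all scores uniformly and then comparing signal with noise. That proof treats contractions, direct moments and their two centering errors separately. It relies on standard facts about sub-Gaussian and sub-exponential variables, found for example in Vershynin (2018). We use neither these facts nor any lemma of that paper.

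**Exponential moments.** Our inequality uses the classical method of Chernoff (1952). Expanding the exponential to second order is also standard; Cai et al. (2011) treat sample covariances this way. Lemma 1 is a bound of Bernstein type, and we claim no new concentration principle. The simplification comes from placing the block sum in the parameter of the expansion.

**Search by aggregation.** Testing a group and then its members goes back to Dorfman (1943), from whose setting we borrow the word *pool*. Valiant (2012) and Alman (2019) sum groups of vectors to locate a planted correlation. Yang et al. (2019) find interactions using the signed sketches of Pagh (2013). These works analyze different algorithms.

## 3 Every stage compares the same score

### 3.1 Problem setting

Let $(Z_t,R_t)_{t\le n}$ be iid copies of $(Z,R)\in\{-1,1\}^p\times\mathbb R$, with $p\ge3$. Write $P_n$ for the sample average. For a triple $S=\{i,j,k\}$ of distinct coordinates, define

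$$T_S=\mathbb E[RZ_iZ_jZ_k],\qquad \widehat T_S=P_n[(R-P_nR)Z_iZ_jZ_k].$$

Independently of the data, choose signs $v_1,\dots,v_p$ and a partition of $[p]$ into blocks $I_1,\dots,I_L$ of size at most $q=\lceil p/L\rceil$. Balanced search with budgets $B$ and $d$ has three stages.

1. **Propose.** For each block $I_\ell$, keep the $B$ pairs $i<j$ in $[p]$ with the largest values of $\big|\sum_{k\in I_\ell\setminus\{i,j\}}v_k\widehat T_{ijk}\big|$.
2. **Decode.** For each pair kept for $I_\ell$, keep the $d$ coordinates $k\in I_\ell\setminus\{i,j\}$ with the largest $|\widehat T_{ijk}|$.
3. **Rank.** Sort the distinct resulting triples by decreasing $|\widehat T_S|$.

Ties are broken arbitrarily, and a list shorter than its budget is kept whole. Equation 1 of Anonymous (2027) computes the sum in stage 1 by summing over the entire block and subtracting the terms $k=i,j$.

### 3.2 Recovery statement

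**Theorem 1** (Balanced recovery)**.** *Suppose that every set of at most four coordinates of $Z$ consists of independent uniform signs, that $\mathbb ER=0$, and that $\mathbb Ee^{|R|/\tau}\le3$ for some $\tau>0$. Suppose $T_{S_\star}=a\ne0$ and $T_S=0$ for all other triples. If $B,d\ge1$, $0<\delta<1$ and*

$$n\ge432\,\frac{\tau^2q}{a^2}\log\frac{2Lp^3}{\delta},$$

*then balanced search ranks $S_\star$ first with probability at least $1-\delta$.*

This contains the original theorem. Since $|x|\le x^2+1/4$, its assumption $\mathbb Ee^{R^2/\tau^2}\le2$ gives $\mathbb Ee^{|R|/\tau}\le2e^{1/4}<3$.

### 3.3 Scores are sample covariances

A *pool* $Q=(i,j,K)$ consists of a pair $i<j$ and a set $K$ that is either a block or a singleton. It *contains* the triples $\{i,j,k\}$ with $k\in K\setminus\{i,j\}$. Define

$$U_Q=Z_iZ_j\sum_{k\in K\setminus\{i,j\}}v_kZ_k,\qquad M_Q=P_n[RU_Q]-P_n[R]\,P_n[U_Q].\tag{1}$$

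By linearity,

$$M_Q=\sum_{k\in K\setminus\{i,j\}}v_k\widehat T_{ijk},\qquad \mathbb E[RU_Q]=\sum_{k\in K\setminus\{i,j\}}v_kT_{ijk}.\tag{2}$$

Thus every stage sorts a list of pools by $|M_Q|$. Stage 1 takes $K$ to be a block, and stages 2 and 3 take it to be a singleton.

## 4 One bound controls the whole search

### 4.1 The block sum enters the Chernoff parameter

**Lemma 1** (Product deviation)**.** *Let $U,W$ be random variables, possibly dependent, with $|U|\le q$, $\mathbb EU^4\le3q^2$ and $\mathbb Ee^{|W|}\le3$. For $n$ iid copies of $(U,W)$ and $0<\epsilon\le1$,*

$$\Pr\big(|P_n[UW]-\mathbb E[UW]|\ge\epsilon\big)\le2e^{-n\epsilon^2/(48q)}.$$

*Proof.* Comparing power series gives $e^{\theta w}\le1+\theta w+\theta^2e^{|w|}$ whenever $|\theta|\le1$. Put $\lambda=\epsilon/(24q)$ and $\mu=\mathbb E[UW]$. Since $|2\lambda U|\le1$, we may take $\theta=2\lambda U$ and $w=W/2$. Cauchy–Schwarz gives $\mathbb E[U^2e^{|W|/2}]\le\sqrt{3q^2\cdot3}=3q$, so

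$$\mathbb Ee^{\lambda UW}\le1+\lambda\mu+4\lambda^2\,\mathbb E[U^2e^{|W|/2}]\le e^{\lambda\mu+12q\lambda^2}.$$

By Markov's inequality and independence of the copies,

$$\Pr\big(P_n[UW]\ge\mu+\epsilon\big)\le e^{n(12q\lambda^2-\lambda\epsilon)}=e^{-n\epsilon^2/(48q)}.$$

Replace $U$ by $-U$ for the other tail. □

### 4.2 Proof of Theorem 1

Condition on the partition and signs. Rescaling $R$ changes no ranking, so assume $\tau=1$. Put $\epsilon=|a|/3$. Jensen's inequality gives $|a|\le\mathbb E|R|\le\log3$, hence $\epsilon<1/2$.

**Every score is accurate.** If the sum in $U_Q$ has $m\le q$ terms, then $|U_Q|\le q$, and four-wise independence gives

$$\mathbb EU_Q=0,\qquad \mathbb EU_Q^4=m+3m(m-1)\le3q^2.$$

Lemma 1 therefore applies with $(U,W)$ equal to $(U_Q,R)$, $(U_Q,1)$ or $(1,R)$. The number of these choices is at most

$$1+2\binom p2(L+p)\le1+Lp(p^2-1)\le Lp^3,$$

and each has failure probability at most $2e^{-na^2/(432q)}\le\delta/(Lp^3)$. With probability at least $1-\delta$, every sample average in Equation 1 is thus within $\epsilon$ of its mean. Since $\mathbb ER=\mathbb EU_Q=0$, on this event

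$$\big|M_Q-\mathbb E[RU_Q]\big|\le\epsilon+\epsilon^2<|a|/2\qquad\text{for every pool }Q.\tag{3}$$

**The top pool contains the support.** By Equation 2, $|\mathbb E[RU_Q]|$ equals $|a|$ if $Q$ contains $S_\star$ and zero otherwise. By Equation 3, every pool containing $S_\star$ outranks every pool that does not.

Take a block meeting $S_\star$. One of its pools contains $S_\star$, so its top pool does, and stage 1 keeps that pool. Stage 2 splits the pool into its triples and keeps the top one, which is $S_\star$. Stage 3 ranks it first. □

If the search uses uncentered residuals, omit the product term in Equation 1 and the $\epsilon^2$ in Equation 3.

## 5 Discussion

Table 1 compares the two proofs. Besides merging the deviation estimates, the present argument has no linear Bernstein term to absorb and no need to count true pairs within a block.

Table 1: **What each proof requires.** Both give a sample size of order $\tau^2qa^{-2}\log(2Lp^3/\delta)$.

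| | Anonymous (2027) | This note |
|---|---|---|
| Deviation estimates | Four | One |
| Imported tools, besides the union bound | Sub-Gaussian norm of sign sums; Orlicz product rule; Bernstein's inequality; concentration of sub-Gaussian means | Markov; Cauchy–Schwarz; Jensen |
| Residual tails | Sub-Gaussian | Sub-exponential |
| Coordinates | Independent | Four-wise independent |
| Retained pairs per block | $B\ge3$ | $B\ge1$ |
| Constant | Unspecified | 432 |

**The product norm estimate is bypassed.** The original proof rests on $\|RU_Q\|_{\psi_1}=O(\tau\sqrt q)$, where $\|X\|_{\psi_1}=\inf\{c>0:\mathbb Ee^{|X|/c}\le2\}$. This estimate is false under our assumptions, so Lemma 1 does not rederive it.

For example, take independent signs and $R=Z_1Z_2Z_3+\xi$, where $\xi$ is independent of $Z$ and has density $e^{-|x|}/2$. Theorem 1 applies with $a=1$ and $\tau=3$, since $\mathbb Ee^{|R|/3}\le\frac32e^{1/3}<3$. For a pool with $q$ triples, however, $U_Q=q$ with positive probability. Hence $\mathbb Ee^{|RU_Q|/q}=\infty$ and $\|RU_Q\|_{\psi_1}\ge q$.

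**Limitations.** Like the original, the theorem treats iid observations with sign inputs. It does not cover estimated transforms or pooled cross-fitted residuals. We have not optimized the constant and make no claim that the sample size is optimal. The source paper's separate propositions on parity, allocation and validation are neither used nor reproved.

## AI USE DISCLOSURE

A language model produced this note. The proofs have not been checked by a proof assistant.

## A Several supports

The following statement contains Corollary 1 of Anonymous (2027).

**Corollary 1** (Supports with no common pair)**.** *Keep the assumptions of Theorem 1 on the signs and on the mean and tails of $R$. Suppose exactly $s\ge1$ triples have $T_S\ne0$ and no two of them share a pair. Let $a_{\min}$ be their smallest absolute moment. If $B\ge3s$, $d\ge1$ and*

$$n\ge432\,\tau^2q\,a_{\min}^{-2}\log(2Lp^3/\delta),$$

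*then these triples occupy the first $s$ ranks with probability at least $1-\delta$.*

*Proof.* Call these triples active. After rescaling, $a_{\min}\le\mathbb E|R|\le\log3$, so the derivation of Equation 3 applies with $a_{\min}$ in place of $|a|$. All triples in a pool share a pair, so at most one is active. Equations 2 and 3 then show that $|M_Q|>a_{\min}/2$ exactly when $Q$ contains an active triple.

Each block has at most $3s$ such pools, so stage 1 keeps them all. Every active triple lies in one of these pools, and stage 2 extracts it. Stage 3 places the active triples above all others. □
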